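# Input-to-State Stability of Grazing and Chattering Periodic Orbits of Systems with One Unilateral Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robustness of periodic orbits that may graze a constraint to any order, undergo infinitely many impacts, or rest on the constraint. We consider systems with one unilateral constraint, locally Lipschitz data, impacts that are frictionless and inelastic at low speed, and a contact force of finite type. The last condition holds for all analytic systems. We prove that, on bounded time intervals and uniformly on compact sets, every forced solution follows the unforced one with an error bounded by a power of the perturbation. It follows that every asymptotically stable periodic orbit is locally input-to-state stable. If the orbit leaves the constraint at some instant, both properties are equivalent to their counterparts for the forced Poincaré map. When that map is exponentially stable, the gain for inputs of size $\varepsilon$ is bounded by a power of $\varepsilon$. When it converges exponentially after an overshoot of Hölder type, the gain is at most $C(\log(1/\varepsilon))^{-c}$. A smooth example shows that the logarithm cannot be avoided.

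## I. Introduction

Periodic motions of legged robots and other impacting mechanisms are usually certified through the stability of a Poincaré map [1]. Such a certificate is useful only if it survives disturbances. Veer, Rakesh and Poulakakis [2] showed that it does for systems with impulse effects. Asymptotic stability of the unforced map is equivalent to local input-to-state stability (LISS) of the forced map, and to LISS of the orbit. Their orbit has a single transversal impact, after which it is reset away from the switching surface. These hypotheses make the forced map continuously differentiable. Transversality also underlies the treatment of uncertain terrain in [3], and the piecewise-differentiable theory of [4] excludes grazing and Zeno trajectories.

Mechanical contact does not respect these hypotheses. A body that lands softly meets the ground tangentially. A body that rebounds inelastically can undergo infinitely many impacts before it settles. It then rests on the ground and lifts off, again tangentially. These phenomena have been analyzed one at a time. Grazing produces a square-root singularity [5], [6], whose interaction with noise is studied in [7]. Chatter is treated in [8], [9], and [10] describes the low-velocity dynamics of generic one-parameter families of oscillators with one degree of freedom.

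For general trajectories the available results are qualitative. Smooth data do not guarantee uniqueness [11], [14]. Analytic data do, and for one constraint they give continuous dependence [12]–[15]. Compactness arguments turn properties of this kind into robustness [16], but supply no gain. For elastic reflection of Hamiltonian flows with tangencies of finite order, regularity of Hölder type for the unforced flow goes back to Melrose and Sjöstrand; see [17]. We know of no estimate that covers inelastic impacts, inputs and all trajectories at once.

The main contribution of this paper (Theorem 1) is such an estimate, for one constraint and under assumptions A.1–A.3 below. It is a Hölder bound whose exponent is uniform on compact sets. Uniformity matters because a disturbed solution must be compared with unforced solutions *near* the orbit, whose contact sequences can be far more complicated than that of the orbit itself. The estimate yields the equivalences of [2] with no transversality or non-Zeno hypothesis (Theorem 2). It also bounds the gain (Theorem 3). Here the outcome differs from the transversal case: an orbit can attract at an exponential rate while inputs of size $e^{-c/r}$ sustain deviations of size $r$.

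The central step (Proposition 1) shows that every unforced trajectory splits into a bounded number of phases, in each of which the contact is either pressed or pulled by an essentially monotone load. Its proof uses a Riccati change of variables of the kind found in [18]. We solve the Riccati equation separately on each flight, with boundary conditions that cancel the effect of the impacts. A classical zero-counting argument [19], [20] then applies. The energy function of Section V is modeled on the uniqueness proofs in [13], [14], and the distance used there is a variant of the quotient metric of [21].

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for a closed ball, $s_+=\max\{s,0\}$, and $x^-(t)$ for a left limit. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letters $C$ and $c$ denote positive constants that may change from line to line.

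### B. Forced Systems With a Unilateral Constraint

The state is $x=(z,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$, where $z$ is the gap and $v$ is the normal velocity. Some components of $y$ may be angles. We put $\rho=z+|v|$. Between impacts,
$$\dot z=v,\quad \dot v=a(x,u)+\lambda,\quad \dot y=g(x,u),\qquad z\ge0,\ \ \lambda\ge0,\ \ \lambda z=0. \tag{1}$$
Let $f=(v,a,g)$. An impact occurs when $z=0$ and $v^-<0$. The state then jumps to
$$\Delta(x^-,w)=x^-+v^-W(x^-,w),\qquad W=(0,\,-1-e,\,\omega). \tag{2}$$
Thus $v^+=-ev^-$, and $e(x,w)$ is the coefficient of restitution. We assume:

**A.1)** The functions $a,g,e,\omega$ are locally Lipschitz, and $e\ge0$.

**A.2)** At $z=v=0$ and $w=0$ we have $e<1$ and $\omega=0$.

The input $u$ is a bounded measurable function of time. The input $w$ is a bounded function of time, evaluated at impacts. The inputs have *size at most* $\varepsilon$ if $\sup\|u\|+\sup\|w\|\le\varepsilon$.

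A *solution* is a right-continuous function of locally bounded variation such that $z\geq 0$ and
$$x(t)=x(0)+\int_0^t\big(f(x,u)+(0,\lambda,0)\big)\,ds+\sum_{0<s\le t}v^-(s)W(x^-(s),w(s)). \tag{3}$$
Here $\lambda$ is locally integrable and obeys (1), and the sum runs over all impact times and converges absolutely. Impact times may accumulate, and solutions continue past such points. At a time $t>0$ with $z(t)=0$ we necessarily have $v^-(t)\le0\le v(t)$. Accordingly, a state is *admissible* if $z>0$, or if $z=0$ and $v\ge0$. We speak of *flight* when $z>0$ and of *stance* when $z=v=0$.

In unforced stance, $\dot y=g_0(y):=g(0,0,y,0)$ and $\lambda=-a_0(y)$, where $a_0(y):=a(0,0,y,0)$. The last assumption on the system says that this force is of finite type.

**A.3)** The functions $a_0$ and $g_0$ are smooth. With $a_{j+1}:=Da_j\,g_0$, for every compact set there are $N$ and $C$ such that, on that set,
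$$|a_N|\le C\,(|a_0|+\dots+|a_{N-1}|).$$

This holds if $a_0,\dots,a_{N-1}$ have no common zero. It also holds whenever $a_0$ and $g_0$ are analytic; see the Appendix.

**Remark 1.** A mechanical system with one regular frictionless constraint and Newton's impact law has this form in configuration coordinates that include $z$. The vector $y$ consists of the other coordinates, their conjugate momenta, and any controller states or clocks, and $\omega=0$. Note that A.2 restricts the reset only in the limit of zero impact speed.

Forced solutions need not be unique. Our estimates apply to every solution on its interval of definition. Existence of forced solutions is neither used nor proved here; see [22] for the mechanical case.

### C. Forced Poincaré Map

Let $\psi$ be a nonconstant unforced periodic solution with least period $T^*$, and let $\mathcal O$ be its range. The only assumption on the orbit is the following.

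**A.4)** The orbit has a point $x^*=\psi(0)$ with $z>0$.

Then $f(x^*,0)\ne0$. Let $\Pi$ be a hyperplane through $x^*$ transversal to this vector. Fix $t^\sharp\in(0,T^*/4)$ such that, for $|t-T^*|\le3t^\sharp$, the solution $\psi$ is in flight and $\dot\psi(t)$ is transversal to $\Pi$.

For $x\in\Pi$, let $P_\varepsilon(x)$ be the set of points of $\Pi$ that are reached, at a time $t$ with $|t-T^*|\le t^\sharp$, by solutions that start at $x$ and have inputs of size at most $\varepsilon$. This is a set-valued version of the forced Poincaré map of [2]. Corollary 1 below shows that $P_0(x)$ is a single point $P(x)$ for $x$ near $x^*$.

### D. Stability Definitions

**Definition 1.** A bounded set $\mathcal A$ is *LISS with gain* $\gamma\in\mathcal K$ if there are $\delta>0$ and $\beta\in\mathcal{KL}$ such that
$$\operatorname{dist}(x(t),\mathcal A)\le\beta(\operatorname{dist}(x(0),\mathcal A),t)+\gamma(\varepsilon)$$
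along every solution with $\operatorname{dist}(x(0),\mathcal A)\le\delta$ and inputs of size at most $\varepsilon\le\delta$. It is *locally asymptotically stable* (LAS) if this holds for $\varepsilon=0$.

**Definition 2.** The fixed point $x^*$ is *LISS with gain* $\gamma\in\mathcal K$ if there are $\delta>0$ and $\beta\in\mathcal{KL}$ such that
$$\|x_k-x^*\|\le\beta(\|x_0-x^*\|,k)+\gamma(\varepsilon) \tag{4}$$
whenever $x_{k+1}\in P_\varepsilon(x_k)$, $\|x_0-x^*\|\le\delta$ and $\varepsilon\le\delta$. It is *LAS* if this holds for $\varepsilon=0$.

**Definition 3.** The fixed point is *exponentially stable with exponent* $\vartheta\in(0,1]$ if there are $C$ and $\mu<1$ such that, for all $x\in\Pi$ near $x^*$ and all $k\geq0$,
$$\|P^k(x)-x^*\|\le C\mu^k\|x-x^*\|^\vartheta .$$
It is *locally exponentially stable* (LES) if $\vartheta=1$.

Exponents below one are needed because a square-root term in $P$, of the kind created by grazing, rules out $\vartheta=1$.

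## III. Main Results

Assumptions A.1–A.3 are in force throughout. The first result describes an arbitrary unforced trajectory. The number of impacts may be infinite, but the number of phases is bounded.

**Proposition 1.** *For every compact set $K$ there is $C_0$ with the following property. Given $T,\tau>0$, there is $M$ such that, for every unforced solution $x:[0,T]\to K$, the interval $[0,T]$ can be divided into at most $M$ intervals of length at most $\tau$. Each of them carries a Lipschitz function $\phi$ such that*

(i) *$|a(x,0)-\phi|\le C_0\rho$ in the interior of the interval;*

(ii) *either $\phi\ge0$ throughout, or $\phi\le0$ throughout;*

(iii) *either $\dot\phi\le C_0|\phi|$ a.e., or $\dot\phi\ge-C_0|\phi|$ a.e.*

We call these intervals *phases* and $\phi$ the *load*. The next proposition is standard for analytic mechanical systems [14]. The Appendix proves it under our assumptions.

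**Proposition 2.** *From every admissible state there is an unforced solution, and it can be continued for as long as it remains bounded.*

We now state the main result. The small shift in time allows for the mismatch of impact times.

**Theorem 1.** *For every compact set $K$ and every $T>0$ there are $\theta,C,\delta_0>0$ with the following property. Let $\bar x:[0,2T]\to K$ be an unforced solution. Let $x$ be a solution with inputs of size at most $\varepsilon$, and suppose that*
$$\|x(0)-\bar x(0)\|+\varepsilon\le\delta,\qquad 0<\delta\le\delta_0 .$$
*Then for every $t\le T$ in the domain of $x$ there is $s$ such that*
$$|t-s|+\|x(t)-\bar x(s)\|\le C\delta^\theta. \tag{5}$$

Letting $\delta\to0$ and using right continuity shows that unforced solutions are unique.

**Corollary 1.** *Under A.4 there are $r_0>0$ and $\theta\in(0,1)$ such that $P$ is well defined on $\Pi\cap B_{r_0}(x^*)$. Moreover, for $x,x'$ in this set, $\varepsilon\le r_0$ and $p\in P_\varepsilon(x)$,*
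$$\|p-P(x')\|\le\max\{\|x-x'\|,\varepsilon\}^\theta. \tag{6}$$

**Theorem 2.** *Under A.4 the following are equivalent:*

(i) *$\mathcal O$ is LISS;*

(ii) *$\mathcal O$ is LAS;*

(iii) *$x^*$ is LAS;*

(iv) *$x^*$ is LISS.*

One implication needs no Poincaré section. It therefore also covers orbits that never leave the constraint, as well as chaotic attractors.

**Corollary 2.** *Every bounded LAS set is LISS.*

The last theorem describes how much robustness exponential convergence provides.

**Theorem 3.** *Assume A.4.*

(i) *If $x^*$ is LES, then $x^*$ and $\mathcal O$ are LISS with a gain $C\varepsilon^c$. The same holds if, near $x^*$, there is a Hölder continuous function $V$ on $\Pi$ with $V(x^*)=0$, $V(x)\ge\|x-x^*\|^l$ and $V\circ P\le\mu V$, for some $l>0$ and $\mu<1$.*

(ii) *If $x^*$ is exponentially stable with some exponent, then $x^*$ and $\mathcal O$ are LISS with a gain $C(\log(1/\varepsilon))^{-c}$.*

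(iii) *There is a $C^\infty$ system satisfying A.1–A.4, with plastic impacts and an additive force as its only input, for which $x^*$ is exponentially stable with exponent $1/2$, while every gain of $x^*$ or of $\mathcal O$ satisfies $\gamma(\varepsilon)\ge c/\log(1/\varepsilon)$ for all small $\varepsilon$.*

**Remark 2.** Theorem 1 fails without A.3, because a smooth force can produce two solutions from one state [14]. For the same reason, $\bar x$ cannot be replaced by an arbitrary forced solution. With two constraints, even continuity in the initial state can fail [4], [14].

## IV. Proof of Proposition 1

The proof rests on two lemmas. Let $N$ be given by A.3 for the projection of $K$ on the $y$ variables, and index vectors in $\mathbb R^N$ by $0,\dots,N-1$. A matrix is of *chain type* if it has ones on the superdiagonal and zeros above it.

The first lemma removes the influence of the impacts on the load.

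**Lemma 1.** *There are $\tau_0,C>0$, depending only on $K$, with the following property. Let $x$ be an unforced solution in $K$ on a closed interval $J$ of length at most $\tau_0$. Suppose that $z=0$ at both endpoints of $J$, or that $z>0$ in its interior. Then there are a Lipschitz function $\Phi:J\to\mathbb R^N$ and a measurable matrix $\tilde S(t)$ of chain type such that*
$$\dot\Phi=\tilde S\Phi\ \text{ a.e.},\qquad \|\tilde S\|\le C,\qquad |a(x,0)-\Phi_0|\le C\rho\ \text{ in the interior of }J .$$

*Proof.* Let $A(t)=(a_0,\dots,a_{N-1})(y(t))$. By A.1, $\dot A_j=a_{j+1}(y)+O(\rho)$ a.e., and $a(x,0)=A_0+O(\rho)$. Using A.3 in the last row, we can write
$$\dot A=SA+r_1z+r_2v,\qquad a(x,0)=A_0+c_1z+c_2v .$$
Here $S$ is of chain type, and $S,r_1,r_2,c_1,c_2$ are measurable functions of time bounded by a constant $B=B(K)$.

Suppose first that $z=0$ at both endpoints. Let $I=(s,s')$ be a component of $\{t\in J:z>0\}$. Since $v$ vanishes somewhere in $I$, we have $|v^-(s')|\le C|I|$. By A.2, the jump of $y$ at $s'$ is $O(v^-(s')^2)$. Hence, after enlarging $B$,
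$$A(s')-A^-(s')=\nu\,v^-(s'),\qquad\|\nu\|\le B|I|,$$
with $\nu=0$ if $s'$ is not an impact time.

Let $\iota=(1,0,\dots,0)^{\mathsf T}$. On $I$ we seek functions $p,q$ with values in $\mathbb R^N$ such that, with $\tilde S=S+q\iota^{\mathsf T}$,
$$\dot p=G_1,\qquad \dot q=G_2-p,\qquad q(s)=0,\quad q(s')=\nu, \tag{7}$$
where
$$G_1=\tilde Sp-r_1-c_1q,\qquad G_2=\tilde Sq-r_2-c_2q .$$

Consider continuous pairs with $\|p\|\le4B+2$ and $\|q\|\le1$. For these, $\|G_2\|\le3B+1$ and $\|G_1\|\le C$. Map $(p,q)$ to the unique solution $(\hat p,\hat q)$ of $\dot{\hat p}=G_1$, $\dot{\hat q}=G_2-\hat p$ with the boundary values in (7). The mean of $\hat p$ over $I$ equals the mean of $G_2$ minus $\nu/|I|$, so its norm is at most $4B+1$. Therefore
$$\|\hat p\|\le4B+1+C|I|,\qquad\|\hat q\|\le C|I| .$$
For small $\tau_0$ the map preserves the set of pairs considered. It is continuous and its images are uniformly Lipschitz. Schauder's theorem thus gives a solution of (7).

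Carry this out on every component, put $p=q=0$ where $z=0$, and define
$$\Phi=A+pz+qv .$$
On each $I$ the function $pz+qv$ is Lipschitz with a uniform constant. It tends to $0$ at $s$ and to $\nu v^-(s')$ at $s'$, where it jumps to $0$. This jump cancels the jump of $A$. Every impact after the initial time ends some component, and the jumps are absolutely summable. Summing over the components therefore shows that $\Phi$ is the integral of a bounded function.

In flight, (7) gives
$$\dot\Phi=\tilde SA+(\dot p+r_1+c_1q)z+(\dot q+p+r_2+c_2q)v=\tilde S\Phi .$$
Almost everywhere on $\{z=0\}$ we have $v=0$, and so $\dot\Phi=SA=\tilde S\Phi$. The matrix $\tilde S$ differs from $S$ only in its first column, so it is of chain type. Finally, $\Phi_0-A_0=O(\rho)$.

If $z>0$ in the interior of $J$, use the same construction on this single flight with $\nu=0$, and extend $\Phi$ to the endpoints by continuity. ∎

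**Lemma 2.** *If $\tau_0$ is small enough, the interval $J$ of Lemma 1 can be divided into at most $2N$ intervals on which $\phi=\Phi_0$ satisfies (ii) and (iii) of Proposition 1.*

*Proof.* Let $X$ be the fundamental matrix of $\tilde S$ that equals the identity at the left endpoint of $J$. For small $\tau_0$ it stays near the identity. Hence $X=LU$, with $L$ unit lower triangular and $U$ upper triangular. Both factors are near the identity and uniformly Lipschitz.

The vector $\Psi=L^{-1}\Phi$ satisfies $\Psi_0=\Phi_0$ and $\dot\Psi=\dot UU^{-1}\Psi$. In the identity
$$\dot UU^{-1}=L^{-1}\tilde SL-L^{-1}\dot L,$$
the left side is upper triangular and the right side is of chain type. Consequently
$$\dot\Psi_j=d_j\Psi_j+\Psi_{j+1},\qquad |d_j|\le C,\qquad \Psi_N:=0 .$$

If $\Psi\equiv0$ there is nothing to prove. Otherwise let $k$ be the largest index with $\Psi_k\not\equiv0$. Then $\Psi_k$ has no zero. Rolle's theorem, applied to the $C^1$ functions $\Psi_j\exp(-\int d_j)$, shows that $\Psi_j$ has at most $k-j$ zeros for $j\le k$. Cut $J$ at the isolated zeros of $\Psi_0$ and $\Psi_1$. On each resulting interval, neither $\phi$ nor $\dot\phi-d_0\phi$ changes sign. ∎

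*Proof of Proposition 1.* Divide $[0,T]$ into intervals of length at most $\min\{\tau,\tau_0\}$. Cut each at its first and last contact times, if there are any. Lemmas 1 and 2 apply to each of the at most three parts. ∎

## V. Proof of Theorem 1

Until the end of this section we assume that $x$, like $\bar x$, takes values in $K$, on an interval $[0,T']$ with $T'\le T$. Bars denote quantities associated with $\bar x$, and $\xi=x-\bar x$. Constants depend only on the system, $K$ and $T$. The parameters $\varepsilon$ and $\eta$ are taken below a threshold with the same dependence.

The impulse received on $(s,t]$ is
$$\Lambda(s,t]:=\int_s^t\lambda+\sum(v^+-v^-)=v(t)-v(s)-\int_s^ta. \tag{8}$$
Since $v^+-v^-\ge|v^-|$ at an impact, we obtain
$$\sum_{\text{impacts}}|v^-|\le C. \tag{9}$$
The function $v(t)+t\sup|a|$ is nondecreasing. Almost everywhere on $\{z=0\}$ we have $v=\dot v=0$. Hence $\lambda\le C$ and $\lambda v=0$ a.e. We also use the fact that a Lipschitz function of $(t,x,\bar x)$ is the sum of an absolutely continuous function of time and its jumps.

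To compare states on opposite sides of an impact, put $\hat\Delta(x)=x+\min\{v,0\}W(x,0)$ and
$$d(x,x')=\min\{\|x-x'\|,\ z+z'\}+\|\hat\Delta(x)-\hat\Delta(x')\| .$$
This is a pseudometric on $\{z\ge0\}$. Let $D(t)=d(x(t),\bar x(t))$, so that $D\le C\|\xi\|$.

**Lemma 3.** *Let $0<h\le1$ and $\varepsilon\le h$. The following hold whenever the times involved lie in the intervals considered.*

(i) *$d(x(s),x(t))\le C(|t-s|+\varepsilon)$. Hence $|D(t)-D(s)|\le C(|t-s|+\varepsilon)$.*

(ii) *If $z(t)\le h^2$, then $\|x(t+h)-\hat\Delta(x(t))\|\le Ch$. The same holds for $\bar x$.*

(iii) *If $D(t)\le h^2$, then either $\|\xi(t)\|\le h^2$, or $z(t)+\bar z(t)\le h^2$ and $\|\xi(t+h)\|\le Ch$.*

*Proof.* (i) If there is no contact between $s$ and $t$, then $\|x(t)-x(s)\|\le C|t-s|$. Otherwise $z(s)+z(t)\le C|t-s|$. The function $\hat\Delta(x(t))$ has a bounded derivative, and its jump at an impact is at most $C\varepsilon|v^-|$. Now use (9).

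(ii) By the monotonicity noted above, $0\le z(t+h)\le h^2+h\,(v(t+h)+Ch)$. Thus $v(t+h)\ge-Ch$, and $x(t+h)$ is within $Ch$ of $\hat\Delta(x(t+h))$. Apply (i).

Part (iii) follows from (ii) and the definition of $d$. ∎

Apply Proposition 1 to $\bar x$, with $\tau\le1$ to be fixed in the next proof, and restrict the phases to $[0,T']$. Let $[t_0,t_1]$ be one of them. We first treat the case in which $\bar x$ has come close to stance.

**Lemma 4.** *If $s\in[t_0,t_1)$ and $\bar\rho(s)+\|\xi(s)\|+\varepsilon\le\eta$, then $\|\xi\|\le C\sqrt\eta$ on $[s,t_1)$.*

*Proof.* *Case (a): $\phi\ge0$.* Let $Q=\varepsilon+\sup_{[s,t_1)}\|\xi\|$. Proposition 1(i) gives $a(x,u)\ge-C(\rho+Q)$. Suppose that $z(t)=0$ for some $t\in(s,t_1)$, and let $R=\sup_{[s,t)}\rho$. Since $v^-(t)\le0$, on $[s,t)$ we have
$$v(s)-C\tau(R+Q)\le v\le C\tau(R+Q),\qquad z\le z(s)+\tau R .$$
For small $\tau$ this yields
$$R\le2\big(z(s)+(-v(s))_+\big)+C\tau Q. \tag{10}$$
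The same holds for $\bar x$, with $Q$ replaced by $0$.

Since $v(t)\le CR$, (8) and (10) give $\Lambda(s,t]\le C(\eta+\tau Q)$. Impulse is received only at contact times, so this bound holds for every $t<t_1$, and for both solutions. Each jump is bounded by a constant times its impulse. Therefore (3) gives $Q\le C\eta+C\tau Q$. The constants do not depend on $\tau$, and we fix $\tau$ so that $C\tau\le1/2$. Then $Q\le C\eta$.

*Case (b): $\phi\le0$.* Put
$$b=\eta-\phi,\qquad E=\tfrac12(z^2+v^2)+bz,\qquad F=E+\bar E+\|y-\bar y\|^2+\eta^2. \tag{11}$$
The quantities $\rho$, $\bar\rho$, $\|\xi\|$ and $\varepsilon$ are all at most $C\sqrt F$. By Proposition 1(i), so is $|a+b|$ along either solution. Since $\lambda v=0$,
$$\dot E=zv+v(a+b)+\dot b\,z. \tag{12}$$
It follows that $\dot F\le(C+(\dot b)_+/b)F$ a.e.

At an impact, A.2 gives $e\le1+C|v^-|$ and $\|\omega\|\le C(|v^-|+\varepsilon)$. Thus the energy of the impacting solution increases by at most $C|v^-|F^-$, and its $y$ component jumps by at most $C|v^-|\sqrt{F^-}$. By (9), the upward jumps of $\log F$ sum to at most $C$.

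By Proposition 1(iii), either $(\dot b)_+\le\dot b+C_0b$ a.e., or $(\dot b)_+\le C_0b$ a.e. Hence
$$F(t)\le CF(s)\max\{1,\ b(t)/b(s)\}.$$
Finally, $b(s)\ge\eta$ gives $F(s)\le C\eta\,b(s)$. Since $b\leq C$, we conclude that $F\le C\eta$. ∎

Next we consider an interval $[s,t_*)\subset[t_0,t_1)$ on which $\bar\rho\ge\eta$. Every contact of $\bar x$ in $(s,t_*)$ is an impact with incoming and outgoing speeds at least $\eta$. By (9) there are finitely many. A direct estimate loses a factor $1/\eta$ at each of them, which is too much for a Hölder bound. The next lemma supplies a weight that reduces the total loss to a fixed power of $\eta$.

**Lemma 5.** *There is a right-continuous, piecewise Lipschitz function $\kappa:[s,t_*)\to(0,C/\eta]$ such that*
$$|\phi(t)|\le C\kappa^-(t)\,|\bar v^-(t)|\quad\text{at every impact of }\bar x\text{ in }(s,t_*), \tag{13}$$
*and*
$$\Gamma(t):=n(t)+\int_s^t(1+\kappa)+\operatorname{Var}_{[s,t]}\log\kappa\le C\log(1/\eta), \tag{14}$$
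*where $n(t)$ is the number of impacts of $\bar x$ in $(s,t]$.*

*Proof.* *Case (a): $\phi\ge0$.* Between two impacts, (10) would force $\bar\rho=0$. So there is at most one impact time $\bar t$. Take $\kappa=1/(\eta+|t-\bar t|)$, or $\kappa=1$ if there is no impact.

*Case (b): $\phi\le0$.* With $b$ and $\bar E$ as in (11), take $\kappa=b/\sqrt{\bar E}$. We have $\eta\le b\le C$ and $\eta^2/4\le\bar E\le C$. This gives the bound on $\kappa$. At an impact $\kappa^-|\bar v^-|=\sqrt2\,b$, which gives (13).

Proposition 1(iii) implies $\int|\dot b|/b\le C\log(1/\eta)$. Since $|a(\bar x,0)+b|\le C\bar\rho$, (12) gives $|\dot{\bar E}|\le(C+|\dot b|/b)\bar E$.

An impact multiplies $\bar E$ by $e^2$. By A.2 there are $v_0>0$ and $e_1<1$ such that $e\le e_1$ at speeds up to $v_0$. By (9), at most $C$ impacts are faster. Hence the upward variation of $\log\bar E$ is at most $C\log(1/\eta)$. The bounds on $\bar E$ give the same estimate for its total variation. Each slow impact contributes at least $2\log(1/e_1)$ to that variation. This bounds the first and third terms of (14).

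For the second term, observe that in flight
$$\kappa=-\frac{d}{dt}\frac{\bar v}{\sqrt{\bar E}}+O\Big(1+\frac{|\dot{\bar E}|}{\bar E}\Big),\qquad\frac{|\bar v|}{\sqrt{\bar E}}\le\sqrt2 .$$
Integrating over the flights, of which there are at most $n(t)+1$, completes the proof. ∎

**Lemma 6.** *There is a constant $k$ such that, if $\bar\rho\ge\eta$ on $[s,t_*)$ and $\|\xi(s)\|+\varepsilon\le\eta^k$, then $D\le\eta^2$ on $[s,t_*]$.*

*Proof.* We may assume $s<t_*$. Let $\xi_z=z-\bar z$ and $\Xi=\kappa|\xi_z|+\|\xi\|+\varepsilon$. Call a time $r\in[s,t_*)$ *good* if $D\le\eta^2$ on $[s,r]$ and
$$\Xi(r)\le \exp(C_1\Gamma(r))\,\Xi(s). \tag{15}$$
The constant $C_1$ is determined below, independently of $k$. By Lemma 5 we can then choose $k$ so that the right side of (15) never exceeds $\eta^5$. The time $s$ is good. We show that from a good time we either reach the conclusion, or reach a good time that lies one impact of $\bar x$ further on.

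At a good time $r$, each solution has a positive gap or a positive normal velocity. Let $\sigma>r$ be the next time at which one of them is in contact, with $\sigma=t_*$ if there is none before $t_*$. On $(r,\sigma)$ both are in flight, and
$$\dot\Xi\le(C+\kappa+|\dot\kappa|/\kappa)\,\Xi .$$
Thus (15) persists up to $\sigma$ if $C_1$ is large. If $\sigma\ge t_*-\eta^3$, Lemma 3(i) gives the conclusion.

Otherwise, both gaps at $\sigma$ are at most $|\xi_z(\sigma)|\le\eta^5$, and $\bar v^-(\sigma)\le\eta^5$. Since $\bar\rho\ge\eta$, the speed $V:=-\bar v^-(\sigma)$ is at least $\eta/2$. Put
$$\ell=2|\xi_z(\sigma)|/V\le4\eta^4 .$$
Accelerations are bounded. Hence $x$ and $\bar x$ have impacts at times $t'$ and $\bar t$ in $[\sigma,\sigma+\ell]$, with speeds between $V/2$ and $2V$, and
$$\|x^-(t')-\bar x^-(\bar t)\|\le\|\xi^-(\sigma)\|+C\ell\le C\eta^4. \tag{16}$$
The outgoing speed of $\bar x$ is at least $\eta$, so that of $x$ is at least $\eta/2$. Neither solution therefore has a second contact in $[\sigma,\sigma+\ell]$.

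Let $r'=\max\{t',\bar t\}<t_*$. On $[\sigma,r']$ we have $\|\xi\|+\varepsilon\le CV$, and so
$$\int_\sigma^{r'}\|f(x,u)-f(\bar x,0)\|\le CV\ell\le C|\xi_z(\sigma)|. \tag{17}$$
In particular, $|\xi_z(r')|\le C|\xi_z(\sigma)|$.

From $\sigma$ until its impact, each solution is within $C\eta^4$ of $\bar x^-(\bar t)$. By Proposition 1(i) and (13), its normal acceleration is at most $CV(1+\kappa^-(\bar t))$ in absolute value. Hence
$$|v^-(t')-\bar v^-(\bar t)|\le\|\xi^-(\sigma)\|+C(1+\kappa^-(\bar t))\,|\xi_z(\sigma)| .$$
By (2) and (16), the two jumps differ by at most
$$C|v^-(t')-\bar v^-(\bar t)|+CV\big(\|\xi^-(\sigma)\|+\ell+\varepsilon\big).$$
Combining these bounds with (17), we obtain
$$\Xi(r')\le C\Big(\big(\kappa(r')+\kappa^-(\bar t)\big)|\xi_z(\sigma)|+\|\xi^-(\sigma)\|+\varepsilon\Big)\le C\exp(G)\,\Xi^-(\sigma),$$
where $G=\Gamma(r')-\Gamma^-(\sigma)\ge1$. For large $C_1$ we have $C\exp(G)\le\exp(C_1G)$, so (15) holds at $r'$. Lemma 3(i) gives $D\le C\eta^4$ on $[\sigma,r']$. Thus $r'$ is good. ∎

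*Proof of Theorem 1.* We first treat one phase, then all phases, and then return to the Euclidean distance.

*One phase.* We claim that
$$D(t_0)+\varepsilon\le\eta^{2k+2}\quad\Longrightarrow\quad D\le C\sqrt\eta\ \text{ on }[t_0,t_1]. \tag{18}$$
The argument skips at most two intervals of length at most $\eta$, on which Lemma 3(i) controls $D$. If such an interval reaches $t_1$, the argument ends there.

Lemma 3(iii) with $h=\eta^{k+1}$ gives $s\in\{t_0,t_0+h\}$ with $\|\xi(s)\|+\varepsilon\le\eta^k$. Let $t_*$ be the infimum of the times in $[s,t_1)$ at which $\bar\rho<\eta$, or $t_1$ if there are none. Lemma 6 gives $D\le\eta^2$ on $[s,t_*]$.

If $t_*<t_1$, then $\bar\rho(t_*)\le\eta$ by right continuity. Lemma 3(ii) and (iii) with $h=\eta$ give $s'\in\{t_*,t_*+\eta\}$ with $\bar\rho(s')+\|\xi(s')\|+\varepsilon\le C\eta$. Lemma 4 now proves (18).

*All phases.* There are at most $M$ phases. Iterating (18) yields
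$$\sup_{[0,T']}D+\delta\le h^2,\qquad h:=C\delta^\theta,\qquad \theta:=\tfrac12(4k+4)^{-M}.$$
Take $\delta_0$ small enough for the iteration and so that $h\le\min\{1,T\}$.

*Euclidean distance.* Let $t\le T'$. If $\|\xi(t)\|\le h^2$, take $s=t$. Otherwise $\bar z(t)\le h^2$, and there are two cases.

If $v(t)\ge-(2+\sup|a|)h$, then $x(t)$ is within $Ch$ of $\hat\Delta(x(t))$, and hence of $\hat\Delta(\bar x(t))$. By Lemma 3(ii), (5) holds with $s=t+h$.

Otherwise let $s=(t-h)_+$. Then $v<-2h$ on $[s,t]$, so $x$ is in flight there and $\|x(t)-x(s)\|\le Ch$. Either $s=0$, or $z(s)\ge2h^2>D(s)$. In both cases $\|\xi(s)\|\le h^2$, and (5) follows.

*Confinement.* It remains to remove the assumption that $x$ stays in $K$. Let $K_1$ be the closed unit neighborhood of $K$. Apply the preceding argument in a compact set $K_2$ that contains $K_1$ and all states reached from $K_1$ by one impact with $\|w\|\le1$. If $x$ lies in $K_1$ on $[0,t)$, then it lies in $K_2$ on $[0,t]$. For small $\delta_0$, (5) then places $x(t)$ in the interior of $K_1$. By right continuity, $x$ does not leave $K_1$ up to time $T$. ∎

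## VI. Proofs of the Stability Results

*Proof of Corollary 1.* Apply Theorem 1 with $\bar x=\psi$, together with Proposition 2. Unforced solutions from points near $x^*$ exist on $[0,4T^*]$ and stay in a fixed compact set. For $|t-T^*|\le2t^\sharp$ they are in flight, with speed across $\Pi$ bounded below. They cross $\Pi$ exactly once in this window, at a time near $T^*$. This defines $P$.

Now apply Theorem 1 with $\bar x$ the unforced solution from $x'$. The point $p\in\Pi$ is within $C(\|x-x'\|+\varepsilon)^\theta$ of a point $\bar x(s)$ with $|s-T^*|\le2t^\sharp$. By transversality,
$$\|\bar x(s)-P(x')\|\le C\operatorname{dist}(\bar x(s),\Pi)\le C\|\bar x(s)-p\| .$$
Decreasing $\theta$ and $r_0$ absorbs the constants and gives (6). ∎

*Proof of Theorem 2.* The implication (i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Outside a short arc through $x^*$, the orbit stays at a positive distance from $x^*$. Otherwise $\psi(s)=x^*$ for some $0<s<T^*$, because $\psi$ is continuous in flight. By uniqueness, $s$ would then be a period.

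The arc is transversal to $\Pi$. As in [2, Proposition 1], this gives
$$\|p-x^*\|\le C\operatorname{dist}(p,\mathcal O)\quad\text{for }p\in\Pi\text{ near }x^* .$$
Indeed, a point $p'$ of the arc satisfies $\|p'-x^*\|\le C\operatorname{dist}(p',\Pi)\le C\|p'-p\|$. The map $P$ is continuous and return times exceed $T^*/2$. Induction therefore gives $\|P^k(x)-x^*\|\le C\beta(\|x-x^*\|,kT^*/2)$ for $x$ near $x^*$.

(iii)$\Rightarrow$(iv). Let $\beta$ be the function in the unforced estimate. Choose $r$ within the range of validity of that estimate, with $\beta(r,0)\le r_0/2$. For small $\varepsilon>0$ put
$$L=\log(1/\varepsilon),\qquad n=\Big\lfloor\frac{\log L}{4\log(1/\theta)}\Big\rfloor,\qquad\gamma_0(\varepsilon)=\beta(r,n)+\exp(-\sqrt L). \tag{19}$$
Let $x_{k+1}\in P_\varepsilon(x_k)$ and $\|x_0-x^*\|\le r$. By (6) and induction,
$$\|x_k-P^k(x_0)\|\le\varepsilon^{\theta^k}\le\exp(-\sqrt L),\qquad 0\le k\le2n. \tag{20}$$

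Since $\gamma_0(\varepsilon)\to0$ as $\varepsilon\to0$, we may assume $\gamma_0(\varepsilon)\le r$. Then $x_n\in B_r(x^*)$, and the argument can be restarted at every multiple of $n$. Each $k\ge n$ lies between $n$ and $2n$ steps after a restart, so $\|x_k-x^*\|\le\gamma_0(\varepsilon)$. For $k<n$ we use (20) directly. Thus (4) holds for any $\gamma\in\mathcal K$ that dominates $\gamma_0$ near zero.

(iv)$\Rightarrow$(i). Let $\delta=\operatorname{dist}(x(0),\mathcal O)$, and apply Theorem 1 with $\bar x$ a time shift of $\psi$. Up to time $3T^*$, the solution stays within $C(\delta+\varepsilon)^\theta$ of $\mathcal O$. Unless it ends earlier, by that time it has crossed $\Pi$ at a point $x_0$ with $\|x_0-x^*\|\le C(\delta+\varepsilon)^\theta$.

Its later returns satisfy $x_{k+1}\in P_\varepsilon(x_k)$ and are at most $2T^*$ apart. From the $k$-th return until the next, Theorem 1 gives
$$\operatorname{dist}(x(t),\mathcal O)\le C(\|x_k-x^*\|+\varepsilon)^\theta .$$
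Insert (4) and use $\beta(s+s',k)\le\beta(2s,k)+\beta(2s',0)$. This proves that $\mathcal O$ is LISS with gain
$$C\big(\gamma(\varepsilon)+\beta(C\varepsilon^\theta,0)+\varepsilon\big)^\theta. \tag{21}$$
∎

*Proof of Corollary 2.* Unforced solutions that start near the set exist for all time and stay in a fixed compact set. Let $\bar x$ be the one from $x(0)$. Apply Theorem 1 with $T=1$ on successive unit intervals, each time to the appropriate time shift of $\bar x$. Absorb the constant into $\theta$ and define $L,n$ by (19).

As in (20), for $t\le2n$ the point $x(t)$ is within $\exp(-\sqrt L)$ of some $\bar x(s)$ with $s\ge t-2n\exp(-\sqrt L)\ge t-1$. Restarting at the multiples of $n$ as above gives LISS. ∎

*Proof of Theorem 3(i) and (ii).* Given $V$ as in (i), estimate (6) yields $V(x_{k+1})\le\mu V(x_k)+C\varepsilon^c$. Hence $V(x_k)\le\mu^kV(x_0)+C\varepsilon^c$. For small data this keeps $x_k$ near $x^*$, and it gives (4) with a power gain and $\beta(s,0)\le Cs^c$.

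If $x^*$ is LES, choose $j$ with $\|P^j(x)-x^*\|\le\frac12\|x-x^*\|$ and put
$$V(x)=\max_{0\le k<j}2^{k/j}\|P^k(x)-x^*\| .$$
This function is Hölder continuous by (6), and it has the required properties with $l=1$ and $\mu=2^{-1/j}$.

For (ii), $\beta(r,n)\le C\mu^n$ turns (19) into $\gamma_0(\varepsilon)\le CL^{-c}$. In both parts, (21) gives a gain of the same form for $\mathcal O$. ∎

## VII. Example: A Hopper With Logarithmic Gain

This section proves Theorem 3(iii). We first study a planar map, and then realize it exactly as a Poincaré map.

### A. The Return Map

Let
$$F(p,s)=\Big(\tfrac12|p|+\sqrt{(s-|p|)_+}\,,\ \ \min\big\{\sqrt{s_+},\ 4(|p|-s)_+\big\}\Big).$$
A small positive $s$ grows by repeated square roots. When it overtakes $|p|$, it amplifies $p$ and is erased. Without an input this can happen only once.

To make this precise, let $(p_k,s_k)$ be an orbit of $F$ with $\delta=|p_0|+|s_0|\le1$. If $s_j>|p_j|$, then $s_k=0$ for all $k>j$, so there is at most one such $j$. For $k\le j$, or for all $k$ if there is no such $j$,
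$$|p_k|=2^{-k}|p_0|,\qquad |s_k|\le8\cdot2^{-k}\delta .$$
Then $p_{j+1}\le C2^{-j/2}\sqrt\delta$, and $p_k$ is halved at each later step. Hence
$$\|(p_k,s_k)\|\le C\,2^{-k/2}\sqrt\delta\qquad\text{for all }k. \tag{22}$$

Now fix $n\ge4$, and put
$$q=(2^n-\tfrac12)^{-2},\qquad p_k=2^{n-k}q,\qquad s_k=(2q)^{2^{n-k}},\qquad0\le k\le n .$$
For $k<n$ we have $s_k\le q\le p_k/2$ and $\sqrt{s_k}\le2q\le4(p_k-s_k)$. Thus $F(p_k,s_k)=(p_{k+1},s_{k+1})$. At the last step,
$$F(q,2q)=(q/2+\sqrt q,\ 0)=(p_0,0).$$
Adding $s_0$ to the second coordinate once every $n+1$ steps therefore produces a periodic sequence, with
$$s_0\le\exp(-2^n),\qquad p_0\ge2^{-n}. \tag{23}$$
For instance, with $n=5$ a perturbation below $10^{-86}$ sustains deviations above $0.03$. The whole sequence tends to the origin as $n\to\infty$.

### B. Realization by an Impact System

Let $\zeta(t)=t^3(t-1)^2(2-t)$. On $[0,2]$ this profile lifts off at $t=0$, grazes at $t=1$, and lands transversally at $t=2$. We have $\ddot\zeta(t)=12t+O(t^2)$ and $\ddot\zeta(2)=-56$. Hence there is a smooth $3$-periodic function $\alpha$ that equals $\ddot\zeta$ near $[0,2]$ and is negative on $(2,3)$. Consider
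$$\dot z=v,\qquad\dot v=\alpha(t)+u+\lambda,\qquad e=0,\qquad\omega=0,$$
with $y=(t,r)$. Here $t$ is a clock, taken modulo a multiple of $3$, and $r$ is a vector of controller states, for now constant.

The nominal motion has $r=0$ and repeats a *hop*: $z=\zeta$ on $[0,2]$, followed by stance on $[2,3]$. Nearby unforced solutions land near $t=2$ and rest until $t=3$. Each hop therefore erases the deviations $\tilde z=z-\zeta$ and $\tilde v=v-\dot\zeta$, where time is measured from the start of the hop.

We add smooth terms to $\dot v$ and $\dot r$, supported in disjoint time windows inside $(0,1)\cup(1,2)$. Each term is multiplied by a cutoff in $z$ that equals $1$ near the nominal motion and $0$ near $z=0$. Then $a_j=\alpha^{(j)}$. Since $\ddot\zeta$ is a quartic, $a_0,\dots,a_4$ have no common zero, and A.1–A.3 hold.

In each window let $\chi$ be a bump function of integral one. For small $r$, one hop can execute any of the following operations.

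1. *Add to $r_i$ a smooth function $\varphi$ of the other components, with $\varphi(0)=0$.* Use $\dot r_i=\chi\varphi(r)$.

2. *Set $r_i$ to zero.* Let $\sigma$ be its initial value. In a window in $(0,1)$, add $-\dot\chi\,r_i$ to $\dot v$. This produces $\tilde z=-\sigma$ and $\tilde v=0$. In a later window in $(0,1)$, use $\dot r_i=\chi\tilde z$.

3. *Replace $r_i$ by $\sqrt{(r_i)_+}$.* Begin as in operation 2. If $\sigma\le0$, there is no impact near $t=1$ and $\tilde v$ remains zero. If $\sigma>0$, an impact occurs at the time $t_\sigma<1$ near $1$ that solves $(1-t)\sqrt{t^3(2-t)}=\sqrt\sigma$. Since $\alpha>0$ there, the solution lifts off at once, and $\tilde v=-\dot\zeta(t_\sigma)$ until it lands near $t=2$. In both cases $\tilde v=H(\sqrt{\sigma_+})$, where $H$ is smooth, $H(0)=0$ and $H'(0)=2$. In a window in $(1,2)$, use $\dot r_i=\chi H^{-1}(\tilde v)$, with the local inverse extended smoothly.

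4. *Admit the input.* In a window in $(1,2)$, use $\dot r_i=\chi\tilde v$. This has no effect when $u=0$. If $u=\sigma\chi$ in an earlier window in $(1,2)$, it adds $\sigma$ to $r_i$.

The identities
$$s_+=(\sqrt{s_+})^2,\qquad|s|=s_++(-s)_+,\qquad\min\{s,s'\}=s-(s-s')_+$$
show that $F$ can be evaluated by finitely many operations 1–3.

Let $r=(p,s,r')$, where $r'$ collects auxiliary components. One period of the clock starts with an idle hop, in which we place $\Pi=\{t=1/2\}$. The following hops clear $r'$, compute $F(p,s)$ in $r'$, clear $(p,s)$, copy the result into $(p,s)$, and clear $r'$ again. The last hop applies operation 4 to $s$. Near $x^*$ the resulting Poincaré map is
$$P(z,v,p,s,r')=(z^*,v^*,F(p,s),0).$$

*Proof of Theorem 3(iii).* By (22), $x^*$ is exponentially stable with exponent $1/2$. By (23), for every large $n$ there is a periodic forced solution whose input has size at most $C\exp(-2^n)$ and whose $p$ component on $\Pi$ repeatedly exceeds $2^{-n}$. These solutions start arbitrarily close to $x^*$ as $n\to\infty$, and $p=0$ on $\mathcal O$.

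Letting time tend to infinity in Definition 1 or 2 gives $\gamma(C\exp(-2^n))\ge2^{-n}$. Since $\gamma$ is increasing, $\gamma(\varepsilon)\ge c/\log(1/\varepsilon)$ for all small $\varepsilon$. ∎

**Remark 3.** Operation 4 followed by $j$ repetitions of operation 3 turns an input of size $\varepsilon$ into a deviation of order $\varepsilon^{2^{-j}}$. The exponent in Theorem 1 must therefore depend on the system.

## VIII. Conclusion

For systems with one unilateral constraint that satisfy A.1–A.3, asymptotic stability implies local input-to-state stability however the motion meets the constraint. For orbits with a flight phase, the unforced Poincaré map remains a valid certificate of robustness. Without transversality, however, exponential convergence guarantees in general only a logarithmic gain, and Theorem 3(i) gives conditions that restore a power law. The exponents obtained here are not optimized, and the example is smooth rather than analytic. Coulomb friction, elastic impacts and simultaneous contacts lie outside the scope of the results.

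## Appendix

*Analytic data satisfy A.3.* The ring of germs of analytic functions at a point is Noetherian. Hence, near each point, $a_N=\sum_{j<N}c_ja_j$ for some $N$ and some analytic functions $c_j$. Differentiating along $g_0$ shows that every later $a_k$ is such a combination on the same neighborhood. A finite cover of the compact set gives A.3.

*Proof of Proposition 2.* If $z>0$ or $v>0$ initially, the solution of $\dot x=f(x,0)$ is a solution of (3) for a short time.

At a state $(0,0,y_0)$, let $\hat y$ solve $\dot y=g_0(y)$ from $y_0$, and put $\alpha(t)=a_0(\hat y(t))$. By A.3 and Gronwall's inequality, either $\alpha\equiv0$ near $0$, or $\alpha(t)=\sigma t^k+O(t^{k+1})$ with $\sigma\ne0$.

If $\alpha\equiv0$ or $\sigma<0$, then $(0,0,\hat y)$ is a solution for a short time, with $\lambda=-\alpha$. If $\sigma>0$, this curve solves $\dot x=f(x,0)$ up to a defect $O(t^k)$. The exact solution of that equation therefore differs from it by $O(t^{k+1})$. It satisfies $\ddot z=\sigma t^k+O(t^{k+1})$, so it is in flight for small $t>0$ and solves (3).

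By (8), a bounded solution on a finite interval $[0,t_{\rm f})$ has finite total impulse, and hence bounded variation. It thus has a limit at $t_{\rm f}$. After applying (2) if necessary, the local construction continues it. Zorn's lemma then provides a maximal solution. ∎
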